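# A Sharp Completeness Threshold for the Reduced Skew Spectrum of Randomly Edge-Labeled Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The skew spectrum describes a graph by third order invariants, but its Fourier matrices are too singular for Kakarala's completeness theorem to apply. We ask how many edge labels make the description lossless anyway, when each label has its own channel. Let the edges of the undirected complete graph on $n$ vertices carry independent uniform labels from a set of size $q\ge2$. We prove that the reduced skew spectrum has a sharp threshold at $q=(2n^2/3)^{1/3}$. Any fixed factor above this value, it determines the graph up to isomorphism with probability tending to one. Any fixed factor below, that probability tends to zero. The unreduced skew spectrum fails any fixed factor below $(4n^2/7)^{1/3}$, so it can save at most about five percent of the labels.

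## 1. Introduction

A learning algorithm cannot distinguish two graphs that have the same features, so it is important to know when a system of graph invariants is complete. Kondor and Borgwardt (2008) derived the skew spectrum of graphs from the bispectrum, which determines a function on a group up to translation whenever its Fourier matrices are invertible (Kakarala, 1992). They observed that graphs never satisfy this hypothesis. They also introduced a cheaper reduced spectrum, which discards further information.

There are two natural ways to strengthen such invariants: (a) examine larger patterns; or (b) keep the order at three and use several channels. Along the first route, almost every graph is determined by its subgraphs on $3\log_2 n$ vertices (Farhadian, 2018). The second route leads to the multi-orbit skew spectrum of Bellante et al. (2025), who prove its invariance and test its expressivity experimentally.

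We determine how far the second route goes when the channels are the indicators of random edge labels, such as quantized weights. The closest earlier result that we know is that of Boutin and Kemper (2007), who reconstruct complete graphs with pairwise distinct weights from their weighted triangles. For random labels, distinctness requires $q\gg n^4$. Related reconstruction thresholds have been studied for random jigsaws (Mossel & Ross, 2019; Balister et al., 2017) and for colorings of a given graph (Demidovich et al., 2023).

For independent uniform labels on the undirected complete graph, we show that the reduced skew spectrum becomes complete, with high probability, when $q^3/n^2$ passes $2/3$ (Theorems 1 and 3). For the unreduced spectrum the constant cannot be lowered beyond $4/7$. At the threshold each label occurs about $n^{4/3}$ times, so an edge cannot be identified by its label. Instead, we show that star counts determine how many edges of each label meet each vertex. Walk counts then become linear measurements of the edges, and we prove that these reach the counting bound. The second step resembles coin weighing (Erdős & Rényi, 1963) and sparse matrix sketching (Dasarathy et al., 2015), except that the unknown graph generates its own measurement matrix.

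## 2. The Skew Spectrum of Labeled Graphs

A **labeling** $\chi$ assigns an element of $[q]=\{1,\dots,q\}$ to each of the $N=\binom n2$ edges of the complete graph. Isomorphisms permute vertices and leave labels fixed. Let $A_a$ be the adjacency matrix of the edges labeled $a$, let $d_a=A_a\mathbf 1$, and let $D$ be the **degree matrix** with columns $d_1,\dots,d_q$.

Throughout, $n$ is large, $\chi$ is uniformly random, and "w.h.p." means with probability $1-o(1)$. We write $|\cdot|$ for Euclidean and Frobenius norms, and $C$ for constants that may change from line to line.

On the symmetric group $\mathbb S_n$ define
$$f_a(\sigma)=[A_a]_{\sigma(n),\sigma(n-1)},\qquad r^{ab}_\nu(\sigma)=f_a(\sigma)f_b(\sigma\nu).$$
The Fourier transform of $g$ is $\widehat g_\lambda=\sum_\sigma g(\sigma)\rho_\lambda(\sigma)$, where $\rho_\lambda$ runs over the irreducible unitary representations.

**Definition 1** *The **skew spectrum** of $\chi$ consists of the matrices*
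$$(\widehat r^{\,ab}_{\nu,\lambda})^\dagger\,\widehat f_{c,\lambda},\qquad a,b,c\in[q],\quad \nu\in\mathbb S_n,\quad\lambda\vdash n.$$
*The **reduced skew spectrum** is obtained by first averaging $r^{ab}_\nu$ over each coset $\sigma\mathbb S_{n-2}$. A spectrum **determines** $\chi$ if every labeling with that spectrum is isomorphic to $\chi$.*

The averaging is the projection that Kondor and Borgwardt describe by setting Fourier columns to zero. In particular, the skew spectrum determines the reduced one.

**Lemma 1** *The reduced skew spectrum carries the same information as the numbers*
$$\mathbf 1^\top d_a,\qquad d_a^\top d_b,\qquad \sum_v d_a(v)d_b(v)d_c(v),\qquad d_a^\top A_b\,d_c. \tag{1}$$
*The skew spectrum is a function of (1) and the triangle counts $\operatorname{tr}(A_aA_bA_c)$.*

**Proof.** For real $g$, the product $\widehat g^\dagger\widehat f_c$ is the Fourier transform of $\nu'\mapsto\sum_\sigma g(\sigma)f_c(\sigma\nu')$. The reduced spectrum is therefore equivalent to the sums
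$$\sum_{i\ne j}[A_a]_{ij}\,[L_\nu A_b]_{ij}\,[L_{\nu'}A_c]_{ij},$$
where $[L_\nu A]_{ij}$ averages $A$ over the ordered pairs having a prescribed pattern of coincidences with $(i,j)$. As $\nu$ varies, the expressions $[L_\nu A_b]_{ij}$ have the same span as $[A_b]_{ij}$, $d_b(i)$, $d_b(j)$ and $\mathbf 1^\top d_b$. Substitute these and use $[A_a]_{ij}[A_b]_{ij}=\delta_{ab}[A_a]_{ij}$. The results are the numbers (1) and some of their products.

Without averaging we obtain, up to constant factors, the numbers of injective copies of labeled multigraphs with three edges. By inclusion–exclusion these are polynomials in the homomorphism counts of connected graphs with at most three edges. Those counts are (1) and the triangle counts. ■

We call the last two families in (1) the **star counts** and the **walk counts**.

## 3. The Lower Bound

An isomorphism class has probability at most $n!/q^N$. Hence, if a spectrum w.h.p. lies in a fixed set of $M$ values, then
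$$\Pr(\text{the spectrum determines }\chi)\le o(1)+M\,n!/q^N. \tag{2}$$

**Lemma 2** *If $q^3=\Theta(n^2)$, we may take $M=n^{(1/2+o(1))q^3}$ for the reduced skew spectrum, and $M=n^{(7/12+o(1))q^3}$ for the skew spectrum.*

**Proof.** The matrix $D$ has at most $n^{nq}=n^{o(q^3)}$ values, and it determines the first three families in (1). The walk and triangle counts with a repeated label contribute a factor $n^{O(q^2)}$.

Put $\mu_0=(n-1)/q$ and $x_a=d_a-\mu_0\mathbf 1$. W.h.p. all entries of $D$ are at most $2\mu_0$. Condition on the positions of one or two labels whose degrees obey this bound, and let $c$ be another label. Then $x_c$ has covariance at most $\frac{2n}{q-2}I$, and its mean has squared norm at most $4n\mu_0^2/(q-2)^2=O(\mu_0)$. Thus $\mathbb E\,x_cx_c^\top\preceq C\mu_0I$ conditionally. Applying this twice gives, for distinct $a,b,c$,
$$\mathbb E\big[(x_a^\top A_bx_c)^2;\ \max D\le2\mu_0\big]\le C\mu_0^2\,\mathbb E|A_b|^2=O(n\mu_0^3)=O(n^2).$$

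The difference $d_a^\top A_bd_c-x_a^\top A_bx_c$ is a function of $D$. There are $(1/2+o(1))q^3$ walk counts with distinct labels and $a<c$. By Markov's inequality, w.h.p. they form an integer point in a ball of radius $(q^3n^2\log n)^{1/2}$ whose center depends only on $D$. A ball of radius $R$ in $\mathbb R^m$ contains at most $(C+CR/\sqrt m)^m$ integer points. This proves the first claim.

There are $\binom q3$ triangle counts with distinct labels, each of variance $O(n^3/q^3+n^4/q^5)=O(n)$. The same argument charges them a further factor $n^{(1/12+o(1))q^3}$. ■

**Theorem 1** *Fix $\varepsilon>0$ and let $q\ge2$. If $q^3\le(2/3-\varepsilon)n^2$, then w.h.p. the reduced skew spectrum does not determine a uniformly random labeling. If $q^3\le(4/7-\varepsilon)n^2$, the same holds for the skew spectrum.*

**Proof.** Lemma 1 involves at most $4q^3$ integers in $[0,n^4]$, so we may always take $M=n^{17q^3}$. This makes (2) tend to zero when $q^3\le n^2/100$, as one sees by treating $q\le\sqrt n$ and $q>\sqrt n$ separately. In the remaining range $q^N/n!=n^{(1/3+o(1))n^2}$, and Lemma 2 applies. ■

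## 4. Typical Labelings

For the rest of the paper fix $\kappa>2/3$ and assume $q^3\ge\kappa n^2$. To treat all such $q$ together, set
$$k=\lfloor q/(\kappa n^2)^{1/3}\rfloor,\qquad Q=\lfloor q/k\rfloor,\qquad \mu=n/Q.$$
Then $(\kappa-o(1))n^2\le Q^3\le8\kappa n^2$ and $\mu=\Theta(n^{1/3})$. Form $Q$ disjoint **bundles** of $k$ labels, leaving fewer than $k$ labels over. An edge falls in a given bundle with probability between $1/(Q+1)$ and $1/Q$. Near the threshold $k=1$, and bundles are just labels.

Let $\bar d_i$ be the sum of the $d_a$ over bundle $i$, and let $\bar D$ have columns $\bar d_1,\dots,\bar d_Q$. Put $s=\lceil n^{0.6}\rceil$ and
$$\delta_i=\bar d_{2i-1}-\bar d_{2i},\qquad \alpha_v=(\delta_i(v))_{i\le s},\qquad \beta_v=(\delta_i(v))_{s<i\le2s}.$$
Write $\bar\alpha_v,\bar\beta_v$ for the corresponding unit vectors, and $m_v=\bar\alpha_v\otimes\bar\beta_v$.

Call a graph **thin** if it has maximum degree at most $2\mu$, at most $(1+n^{-0.1})N/Q$ edges, and no two vertices with more than 8 common neighbors.

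**Definition 2** *A labeling is **typical** if all $\alpha_v,\beta_v$ are non-zero and:*

- *(T1) every $A_a$ is thin;*
- *(T2) $|\langle\bar\alpha_u,\bar\alpha_v\rangle|\le n^{-0.29}$ for $u\ne v$, and likewise for $\bar\beta$;*
- *(T3) $\sum_{v\in I}\langle\bar\alpha_v,y\rangle^2\le n^{0.01}(1+|I|/s)$ for all vertex sets $I$ and unit vectors $y$, and likewise for $\bar\beta$;*
- *(T4) all eigenvalues of the Gram matrix of $m_1,\dots,m_n$ are within $n^{-0.01}$ of $1$.*

Let $G_i$ be the graph of edges in bundles $2i-1$ and $2i$. It is a binomial random graph of expected degree $\Theta(n^{1/3})$. By Chernoff and union bounds, w.h.p. every $G_i$ is connected and non-bipartite, with all degrees $(2\pm n^{-0.1})\mu$. Conditionally on all the $G_i$,
$$\delta_i=\sum_{uv\in G_i}\pm(e_u+e_v), \tag{3}$$
with all signs independent and uniform.

**Lemma 3** *W.h.p. $\chi$ is typical.*

**Proof.** It suffices to check (T1) for the graph of each bundle and the graph of the leftover labels. Chernoff bounds control degrees and sizes. A given pair has nine common neighbors in a given one of these graphs with probability at most $(n/Q^2)^9=O(n^{-3})$, and there are $O(n^{8/3})$ cases.

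Now condition on graphs $G_i$ as above. By (3), the $\delta_i$ are independent and satisfy $\mathbb E\exp\langle z,\delta_i\rangle\le\exp(3\mu|z|^2)$. We use standard subgaussian estimates (Vershynin, 2018).

By Bernstein's inequality, w.h.p. every $\Gamma_{uv}=\langle\alpha_u,\alpha_v\rangle$ is within $\mu\sqrt s\log n$ of its mean. The mean is $(2\pm n^{-0.1})\mu s$ if $u=v$, and is $0$ or $1$ otherwise. The same holds for $\beta$, giving (T2).

For unit vectors $z\in\mathbb R^I$ and $y\in\mathbb R^s$, the sum $\sum z_vy_i\delta_i(v)$ is subgaussian with variance proxy $6\mu$. A union bound over $1/4$-nets and over $I$ gives, w.h.p.,
$$\sum_{v\in I}\langle\alpha_v,y\rangle^2\le C\mu(s+|I|\log n)\quad\text{for all }I\text{ and all unit }y.$$
This proves (T3), and also $\|\Gamma\|_{\rm op}\le C\mu n\log n$.

For (T4), condition further on such $\alpha_v$. The Gram matrix of the $\alpha_v\otimes\beta_v$ is
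$$\sum_{s<i\le2s}\operatorname{diag}(\delta_i)\,\Gamma\operatorname{diag}(\delta_i).$$
Its mean has diagonal entries $(4+O(n^{-0.1}))\mu^2s^2$. Each row of the mean has at most $3\mu s$ other non-zero entries, each of size $O(\mu\sqrt s\log n)$. So all eigenvalues of the mean are $(4+O(n^{-0.1}))\mu^2s^2$.

Discard any summand with $\|\delta_i\|_\infty>\sqrt\mu\log n$. The probability of doing so, and the change in the mean, are smaller than any power of $n$. The summands are now independent, positive semidefinite, and of norm at most $R=C\mu^2n\log^3n$. The matrix Chernoff bound (Tropp, 2012) says that the eigenvalues of such a sum lie in $[(1-\xi)\lambda_-,(1+\xi)\lambda_+]$ except with probability $2n\exp(-\xi^2\lambda_-/3R)$. Here $0<\xi<1$, and $\lambda_\pm$ are the extreme eigenvalues of the mean. Take $\xi=n^{-0.05}$ and normalize. ■

The next lemma lets us assume that a competing labeling is typical too. A reduction of this kind is also used by Chen (2026).

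**Lemma 4** *Suppose that w.h.p. every typical labeling with the same reduced skew spectrum as $\chi$ is isomorphic to $\chi$. Then w.h.p. the reduced skew spectrum determines $\chi$.*

**Proof.** A permutation moving $j$ vertices moves at least $j(n-2)/2$ edges. By Burnside's lemma, the number of isomorphism classes is at most
$$\frac{q^N}{n!}\Big(1+\sum_{j\ge2}n^jq^{-j(n-2)/4}\Big)=(1+o(1))\frac{q^N}{n!}.$$
Let $\mathcal U$ be the set of typical classes that share their spectrum with no other typical class. It has at least $(1-o(1))q^N/n!$ members, so only $o(q^N/n!)$ classes lie outside it. Each outside class shares its spectrum with at most one member of $\mathcal U$. The members affected have total probability $o(1)$. ■

## 5. Recovering the Degrees

The star counts form the sum of the third tensor powers of the rows of $D$. At the threshold there are $\Theta(q^{3/2})$ rows. This is just beyond the range $q^{3/2}/\operatorname{polylog}q$ in which Ma et al. (2016) approximately decompose random tensors, and we need exact uniqueness. We obtain it by counting subspaces.

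Fix vectors satisfying (T2)–(T4). Write $P_V$ for the orthogonal projection onto a subspace $V$, and let
$$L=\operatorname{span}(m_1,\dots,m_n),\qquad T_v=\{h\otimes\bar\beta_v+\bar\alpha_v\otimes g:\ h\perp\bar\alpha_v,\ g\perp\bar\beta_v\}.$$
A matrix is **near** $v$ if it equals $y\otimes y'$ for unit vectors $y,y'$ within $0.01$ of $\bar\alpha_v,\bar\beta_v$ respectively.

**Lemma 5**

1. *If $z$ is a rank one matrix of norm one and $\operatorname{dist}(z,L)\le1/200$, then $z$ or $-z$ is near some $v$.*
2. *If $z_1\ne z_2$ are near $v$ and $z=(z_1-z_2)/|z_1-z_2|$, then $\operatorname{dist}(z,T_v)\le0.03$ and $|P_Lz|\le0.04$.*
3. $\sum_vP_{T_v}\preceq4n^{0.41}I$.

**Proof.** By (T4), every $z$ satisfies
$$|P_Lz|^2\le(1+o(1))\sum_v\langle m_v,z\rangle^2. \tag{4}$$

For part 1, write $z=y\otimes y'$ with unit factors. By (T3), the $i$th largest of the numbers $\langle\bar\alpha_v,y\rangle^2$ is at most $n^{0.01}(1/i+1/s)$. After removing the largest $\lceil n^{0.05}\rceil$, the sum of their squares is at most $2n^{0.02}(n^{-0.05}+n/s^2)=o(1)$. Do the same for $\bar\beta$ and $y'$, and let $I$ contain all removed vertices. Cauchy–Schwarz gives
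$$\sum_{v\notin I}\langle m_v,z\rangle^2=o(1),\qquad\sum_{v\in I}|\langle m_v,z\rangle|\le1+o(1).$$
The second bound holds because, by (T2), the Gram matrices of $(\bar\alpha_v)_{v\in I}$ and $(\bar\beta_v)_{v\in I}$ have operator norm $1+o(1)$. Hence $|P_Lz|^2\le\max_v|\langle m_v,z\rangle|+o(1)$. For some $v$, both $|\langle\bar\alpha_v,y\rangle|$ and $|\langle\bar\beta_v,y'\rangle|$ are therefore at least $1-2/200^2$. This proves part 1.

For part 2, write $z_i=y_i\otimes y_i'$. Let $h=y_1-y_2$ and $g=y_1'-y_2'$, and let $y,y'$ be the two midpoints. Then
$$z_1-z_2=h\otimes y'+y\otimes g,\qquad h\perp y,\quad g\perp y',$$
so $|z_1-z_2|\ge0.99(|h|^2+|g|^2)^{1/2}$. Replace $y,y'$ by $\bar\alpha_v,\bar\beta_v$, and replace $h,g$ by their components orthogonal to these. The result is in $T_v$, and the error is at most $0.02(|h|+|g|)\le0.03|z_1-z_2|$.

A unit vector $t\in T_v$ is orthogonal to $m_v$. By (T2) and (T3), it satisfies $\sum_{u\ne v}\langle m_u,t\rangle^2\le4n^{-0.58}n^{0.41}=o(1)$. Now (4) gives $|P_Lz|\le0.03+o(1)$.

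Part 3 follows from (T3) and $P_{T_v}\preceq\bar\alpha_v\bar\alpha_v^\top\otimes I+I\otimes\bar\beta_v\bar\beta_v^\top$. ■

Primes will mark the objects belonging to a second labeling $\chi'$.

**Lemma 6** *As $\chi'$ ranges over the typical labelings with $\dim(L+L')=n+j$, the space $L'$ takes at most $n^{Cjs}$ values. If $j=0$, the $m'_u$ are the $m_v$ up to order and signs.*

**Proof.** Call a matrix a *candidate* if it is the normalization of $\alpha\otimes\beta$ for non-zero integer vectors $\alpha,\beta\in[-n,n]^s$. There are at most $(2n+1)^{2s}$ candidates. They are normalizations of integer matrices of norm at most $n^3$, so distinct candidates are at least $n^{-6}$ apart.

The space $F=L+L'$ is spanned by $L$ and $j$ candidates, so it has $n^{O(js)}$ possibilities. Fix it, and let $E$ be the orthogonal complement of $L$ in $F$. By (T4) for $\chi'$,
$$\sum_u\operatorname{dist}(m'_u,L)^2=\sum_u|P_Em'_u|^2\le2j.$$
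By Lemma 5, all but $O(j)$ of the $m'_u$ are, up to sign, near some vertex. These vertices are distinct because the $m'_u$ are almost orthogonal. There are $n^{O(js)}$ choices for the exceptional matrices and the unused vertices.

It remains to bound $\prod_v|Z_v|$, where $Z_v$ is the set of candidates in $F$ near $v$. Let $E_v\subseteq T_v$ be spanned by the eigenvectors of $P_{T_v}P_EP_{T_v}$ with eigenvalue at least $1/2$. Part 3 of Lemma 5 gives
$$\sum_v\dim E_v\le2\sum_v\operatorname{tr}(P_{T_v}P_E)\le8jn^{0.41}.$$

Let $z$ be the normalized difference of two members of $Z_v$, and let $t=P_{T_v}z$. Since $z\in F$, part 2 gives $\operatorname{dist}(t,E)\le0.07$. Hence
$$0.99\le|P_Et|^2\le|P_{E_v}z|^2+1/2.$$
So $P_{E_v}$ maps $Z_v$ injectively to an $n^{-6}/2$-separated subset of the unit ball, and $|Z_v|\le(1+4n^6)^{\dim E_v}$. This proves the bound. When $j=0$ there are no exceptions, and $Z_v=\{m_v\}$. ■

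**Theorem 2** *If $q^3\ge\kappa n^2$, then w.h.p. every typical labeling with the same star counts as $\chi$ has the same degree matrix, up to a permutation of the rows.*

**Proof.** By multilinearity, equality of the star counts implies
$$\sum_vd_c(v)\,\alpha_v\otimes\beta_v=\sum_vd'_c(v)\,\alpha'_v\otimes\beta'_v\qquad\text{for all }c\in[q]. \tag{5}$$
Condition on the $G_i$ and on $\delta_1,\dots,\delta_{2s}$, with the properties established in Section 4. Fix $L'$ with $\dim(L+L')=n+j$ and $j\ge1$. By (5), each $\sum_v\delta_i(v)\alpha_v\otimes\beta_v$ must lie in $L\cap L'$. This confines every $\delta_i$ to one fixed subspace of $\mathbb R^n$ of codimension $j$.

Since $G_i$ is connected and non-bipartite, the vectors $e_u+e_v$ in (3) span $\mathbb R^n$. Choose $j$ of them that are independent modulo the subspace. Given the other signs, at most one choice of their $j$ signs is allowed, as in Odlyzko (1988). At least $Q/3$ of the $\delta_i$ remain unconditioned. By Lemma 6, the probability that (5) holds for any typical $\chi'$ with $j\ge1$ is at most
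$$\sum_{j\ge1}n^{Cjs}2^{-jQ/3}=o(1).$$

If $j=0$, renumber the vertices of $\chi'$ so that $\alpha'_v\otimes\beta'_v=c_v\,\alpha_v\otimes\beta_v$ for scalars $c_v$. Then (5) shows that row $v$ of $D$ is $c_v$ times row $v$ of $D'$. Both rows sum to $n-1$, so $c_v=1$. ■

## 6. A Bilinear Anticoncentration Bound

To match Section 3, each walk count must supply almost $\log n$ units of information. This section proves the required estimate for independent variables.

Write $e(t)=e^{2\pi it}$ and $\omega(t)=1-\cos2\pi t$. Let $\mathcal S(\tau)$ be the law of the difference of two independent Poisson variables of mean $\tau/2$. It has variance $\tau$, characteristic function $\mathbb E\,e(tx)=\exp(-\tau\omega(t))$, and atoms of size $O(\tau^{-1/2})$. For a real matrix $\Theta$ with columns $\theta_j$, define
$$\psi_\tau(\Theta)=\mathbb E\,e(y^\top\Theta x)=\mathbb E_y\prod_j\exp\big(-\tau\omega(\langle y,\theta_j\rangle)\big), \tag{6}$$
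where all coordinates of $x,y$ are independent with law $\mathcal S(\tau)$. By (6) and its transpose, deleting rows or columns of $\Theta$ cannot decrease $\psi_\tau$.

We use two classical facts.

- A sum of $m$ independent integer variables, each with atoms at most $\beta\le1/2$, has atoms at most $C\beta/\sqrt m$ (Kesten, 1969).
- If $1\le p\le p'$ and an integral operator from $L^p$ to $L^{p'}$ has norm at most $a$, its $r$th tensor power has norm at most $a^r$. This follows from Minkowski's integral inequality (Beckner, 1975).

**Lemma 7** *For each $\eta\in(0,0.1]$ there is $\gamma>0$ with the following property. If $r=\Theta(n^{2/3})$, $\tau=\Omega(n^{1/3})$ and $\tau\le n$, then for large $n$*
$$\operatorname{vol}\{\Theta\in[0,1)^{r\times r}:\psi_\tau(\Theta)\ge n^{-\gamma r}\}\le\Big(\frac{n^\eta}{\tau\sqrt r}\Big)^{r^2}.$$

**Proof.** Put $\zeta=\eta/4$, $\gamma=\eta\zeta/80$ and $p=1+9/(\zeta r)\le2$.

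*One coordinate.* Fix integers $(x,x')\ne(0,0)$. Let $y,y'$ be independent scalars with law $\mathcal S(\tau)$, and let $\xi=xy+x'y'$. The characteristic function of $\xi$ is non-negative, so its largest atom is $a(x,x')=\Pr(\xi=0)=O(\tau^{-1/2})$. We claim that every function $h(y,y')$ satisfies
$$\int_0^1\big|\mathbb E[h\,e(\theta\xi)]\big|^{2r}d\theta\le R(x,x')\,\|h\|_p^{2r},\qquad R(x,x')=\frac{Cn^\zeta(a(x,x')+n^{-2})}{\sqrt r}. \tag{7}$$
Since the exponent is even, we may assume $h\ge0$, and we normalize so that $\mathbb Eh=1$. Let $\pi$ be the probability measure with density $h$. The left side is the probability that $\xi_1+\dots+\xi_r=\xi_{r+1}+\dots+\xi_{2r}$ for independent samples from $\pi$.

Suppose $\pi(h\le n^\zeta)\ge1/2$. Except with probability $e^{-r/4}$, at least $r/2$ samples fall in this set. Given which ones do, they are independent with atoms at most $2n^\zeta a(x,x')\le1/2$. Kesten's inequality gives (7), since $\|h\|_p\ge1$.

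Otherwise $\mathbb E_\pi\log h\ge\frac\zeta2\log n-1\ge\frac\zeta3\log n$, where we used $t\log t\ge-1$. Jensen's inequality gives
$$\|h\|_p^{2r}=(\mathbb E_\pi h^{p-1})^{2r/p}\ge n^{r(p-1)\zeta/3}=n^3.$$
The right side of (7) then exceeds one, and the claim follows.

*One column.* Now let $x,x'$ also be independent with law $\mathcal S(\tau)$. Then
$$\mathbb E\,a(x,x')=\sum_w\Pr(xy=w)^2\le\Pr(xy=0)^2+\max_{w\ne0}\Pr(xy=w)\le n^{o(1)}/\tau,$$
where $a(0,0)=1$. The last step uses the divisor bound for $|w|\le n^2$, and Chebyshev's inequality for larger $|w|$.

Let $h\le n^{\gamma r}$ be a probability density with respect to $\mathcal S(\tau)^{\otimes r}$. For $\theta\in[0,1)^r$ put
$$G_h(\theta)=\mathbb E_y\big[h(y)\exp(-\tau\omega(\langle y,\theta\rangle))\big].$$
Then $G_h(\theta)^2$ is the average over $x,x'$ of $\mathbb E_{y,y'}[h(y)h(y')\,e(\langle xy+x'y',\theta\rangle)]$. By the $r$th tensor power of (7), this function of $\theta$ has $L^{2r}$ norm at most $R(x,x')^{1/2}\|h\|_p^2$. The excluded pair $(0,0)$ has probability $O(1/\tau)$ and gives the constant function $1$. Averaging, and using $\tau=\Omega(\sqrt r)$, we get
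$$\|G_h^2\|_{2r}\le\Big(\frac{n^{2\zeta}}{\tau\sqrt r}\Big)^{1/2}\|h\|_p^2.$$
Since $\|h\|_p\le\|h\|_\infty^{p-1}$, it follows that
$$\int G_h^{4r}\,d\theta\le\Big(\frac{n^{2\zeta+36\gamma/\zeta}}{\tau\sqrt r}\Big)^r. \tag{8}$$

*All columns.* Let $\psi^{(j)}$ be the expectation of the product of the first $j$ factors in (6). Let $h_j$ be that product divided by $\psi^{(j)}$. Then $h_j\le1/\psi^{(j)}$ and $\psi^{(j+1)}/\psi^{(j)}=G_{h_j}(\theta_{j+1})$. On the set in the lemma,
$$n^{-4\gamma r^2}\le\prod_{j=0}^{r-1}\mathbf 1[\psi^{(j)}\ge n^{-\gamma r}]\;G_{h_j}(\theta_{j+1})^{4r}.$$
Integrate over $\theta_r,\theta_{r-1},\dots,\theta_1$ in turn, using (8) each time. The result follows because $2\zeta+36\gamma/\zeta+4\gamma\le\eta$. ■

## 7. Recovering the Edges

Since $\kappa>2/3$, we can fix an integer $B\ge2$ and $\eta\in(0,0.1]$ such that
$$(1-\eta)\binom B2\Big/(B+2)^2>\frac1{3\kappa}. \tag{9}$$
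Take $\gamma$ from Lemma 7, and set
$$r=\lfloor Q/(B+2)\rfloor,\qquad\tau_0=\frac{\mu}{180(B+2)}.$$

Fix a label $b$ and condition on $A_b=A$, where $A$ is thin. The other edges then have independent uniform labels in $[q]\setminus\{b\}$. Fix a thin graph $A'\ne A$. Let $\Delta=A'-A$, let $H$ be the graph on which $\Delta$ is non-zero, and let $t$ be the number of edges of $H$. We must bound the probability that $\bar D^\top\Delta\bar D=0$.

For a vertex set $I$ and $u\in I$, a **private neighbor** of $u$ is a vertex adjacent in $H$ to $u$ and to no other member of $I$. A **$(g,m)$-system** consists of $g$ disjoint vertex sets, each of size at least $m$, in which every vertex has at least $g$ private neighbors relative to its own set.

### 7.1. Reduction to Independent Variables

**Lemma 8** *If $H$ has a $(g,m)$-system with $1\le g\le\mu$, then*
$$\Pr(\bar D^\top\Delta\bar D=0\mid A_b=A)\le\Big(\frac{n^\eta}{g\tau_0\sqrt r}\Big)^{\binom B2r^2}+n^{-\gamma rm/4}.$$

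**Proof.** Choose $B$ disjoint blocks of $r$ bundles, none containing $b$. Call these bundles active, and keep only their columns of $\bar D$. Let $\Theta$ range over the symmetric $Br\times Br$ matrices with zero diagonal blocks and other entries in $[0,1)$. By Fourier inversion, the probability is at most
$$\int\big|\mathbb E\,e\big(\tfrac12\langle\Delta\bar D\Theta,\bar D\rangle\big)\big|\,d\Theta. \tag{10}$$

Split the vertices into three nearly equal parts. Among the edges outside $A$, let $E_1$ contain those within parts and $E_2$ those between parts. In each $E_i$, every vertex lies in at least $n^2/20$ triangles. Write $\bar D=D_1+D_2$ accordingly, and let $\widetilde D_i$ be the difference of two independent copies of $D_i$. Two applications of Cauchy–Schwarz, the decoupling used for quadratic forms by Costello et al. (2006), give
$$\big|\mathbb E\,e\big(\tfrac12\langle\Delta\bar D\Theta,\bar D\rangle\big)\big|^4\le\mathbb E\,e(\langle\Delta\widetilde D_2\Theta,\widetilde D_1\rangle). \tag{11}$$

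An edge outside $A$ falls in a given active bundle with probability at least $1/(2Q)$. It falls in none with probability at least $1/(B+2)$. Hence, for every real matrix $W$,
$$0\le\mathbb E\,e(\langle W,\widetilde D_i\rangle)\le\exp\Big(-\frac1{(B+2)Q}\sum_{uv\in E_i}\sum_a\omega(W_{ua}+W_{va})\Big).$$
The function $\sqrt\omega$ is even and subadditive. For a triangle $uvw$, this gives
$$\omega(2W_{ua})\le3\big[\omega(W_{ua}+W_{va})+\omega(W_{ua}+W_{wa})+\omega(W_{va}+W_{wa})\big].$$
Sum over the triangles of $E_i$ and their vertices. Each edge lies in at most $n$ triangles, so $\sum_{uv\in E_i}\omega(W_{ua}+W_{va})\ge\frac n{180}\sum_u\omega(2W_{ua})$. Therefore
$$0\le\mathbb E\,e(\langle W,\widetilde D_i\rangle)\le\mathbb E\,e(2\langle W,X\rangle), \tag{12}$$
where $X$ has independent $\mathcal S(\tau_0)$ entries.

Apply (12) first to $\widetilde D_1$ and then to $\widetilde D_2$. This bounds (11) by $\Psi(4\Theta)$, where
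$$\Psi(\Theta)=\mathbb E\,e(\langle\Delta Y\Theta,X\rangle)$$
and $Y$ is an independent copy of $X$. Multiplication by 4 preserves uniform measure modulo 1, so (10) is at most $\int\Psi^{1/4}$.

Put $F(z)=\exp(-\sum_a\omega(z_a))$, and let $I_1,\dots,I_g$ be the system. Averaging over $X$, dropping factors and applying Hölder's inequality gives
$$\Psi(\Theta)=\mathbb E_Y\prod_uF((\Delta Y)_u\Theta)^{\tau_0}\le\prod_{j=1}^g\Big(\mathbb E_Y\prod_{u\in I_j}F((\Delta Y)_u\Theta)^{g\tau_0}\Big)^{1/g}.$$
Represent the inner factors as characteristic functions of independent row vectors $x_u$ with $\mathcal S(g\tau_0)$ entries, and average over $Y$ first. The inner expectation becomes
$$\mathbb E_x\prod_vF\Big(\sum_{u\in I_j}\Delta_{uv}x_u\Theta\Big)^{\tau_0}\le\prod_{u\in I_j}\mathbb E\,F(x_u\Theta)^{g\tau_0}\le\psi_{g\tau_0}(\Theta)^m.$$
Here we kept only $g$ private neighbors $v$ of each $u$, for which $\Delta_{uv}=\pm1$. Thus $\Psi\le\psi_{g\tau_0}^m$.

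Where $\psi_{g\tau_0}(\Theta)<n^{-\gamma r}$, we have $\Psi^{1/4}\le n^{-\gamma rm/4}$. Elsewhere, each of the $\binom B2$ blocks above the diagonal lies in the set of Lemma 7. These blocks are independent under $d\Theta$, which gives the first term of the bound. ■

### 7.2. Finding Private Neighbors

**Lemma 9** *Fix $K,\delta>0$. For large $n$, uniformly in the thin graphs $A\ne A'$:*

1. *$H$ has a $(1,Kt/\mu^2)$-system;*
2. *if $t\ge\delta n\mu$, then $H$ has a $(\lceil\mu/\log^2n\rceil,KQ)$-system.*

**Proof.** The maximum degree of $H$ is at most $4\mu$. In a thin graph, any vertex sets $S,T$ satisfy $\sum_{x\in S}\binom{\deg_T(x)}2\le8\binom{|T|}2$. Since $H$ lies in the union of two thin graphs, it has $O(\mu^{3/2})$ edges between any two sets of size at most $4\mu$.

Let $K'$ be a large constant. Assign the vertices independently and uniformly to $g_0=\lceil\mu/K'\rceil$ groups. Call $u$ *heavy* if its degree in $H$ is at least $\mu/\log n$.

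Each neighbor of $u$ is private, relative to the group of $u$, with probability at least $(1-1/g_0)^{4\mu}\ge e^{-5K'}$. For two neighbors $v,v'$, possibly equal, the covariance of these events is at most their number of common neighbors divided by $g_0$. For fixed $v$, summing that number over $v'$ counts edges between the neighborhoods of $u$ and $v$. So the number of private neighbors of $u$ has variance $O(\deg(u)\sqrt\mu)$.

Call a heavy vertex $u$ *successful* if it has at least $\frac12e^{-5K'}\deg(u)$ private neighbors. By Chebyshev's inequality, each heavy vertex is successful with probability $1-o(1)$. We can therefore fix an assignment in which at least half the heavy vertices are successful and every group has at most $2n/g_0$ members.

For part 1, suppose that at least $t/2$ edges meet a heavy vertex. Then there are at least $t/(8\mu)$ heavy vertices, and some group contains at least $t/(16\mu g_0)$ successful ones. This suffices when $K'$ is large. Otherwise at least $t/2$ edges join vertices that are not heavy. A greedy choice among them gives an induced matching with at least $t\log^2n/(4\mu^2)$ edges. Take one endpoint of each.

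For part 2, there are at least $\delta n/4$ heavy vertices, and hence at least $\delta n/8$ successful ones. At least $\delta g_0/32$ groups must each contain at least $\delta n/(16g_0)$ successful vertices. For large $K'$ this last number exceeds $KQ$. The successful vertices of these groups supply the system. ■

### 7.3. The Threshold

Lemmas 8 and 9 give one bound for small differences $\Delta$ and a sharp bound for large ones. Together they exclude all thin competitors.

**Lemma 10** *Given $A_b=A$ with $A$ thin, the probability that some thin $A'\ne A$ satisfies $\bar D^\top A'\bar D=\bar D^\top A\bar D$ is $O(n^{-3})$, uniformly in $b$ and $A$.*

**Proof.** First suppose $t\le r^2/10$, and apply Lemma 8 with part 1 of Lemma 9. Since $\tau_0\sqrt r=\Theta(n^{2/3})$, the first term is at most $n^{-r^2/2}\le n^{-5t}$. Since $r/\mu^2=\Theta(1)$, the second is also at most $n^{-5t}$ when $K$ is large. At most $n^{2t}$ graphs differ from $A$ in $t$ edges. Summing over $t\ge1$ gives $O(n^{-3})$.

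If $t>r^2/10$, then $t=\Omega(n\mu)$ and part 2 applies. Now $g\tau_0\sqrt r=n^{1-o(1)}$. For large $K$, Lemma 8 bounds the probability for each $A'$ by
$$n^{-(1-\eta-o(1))\binom B2Q^2/(B+2)^2}+n^{-Q^2}.$$
The number of thin graphs is at most
$$(eQ)^{(1+o(1))N/Q}\le n^{(1/(3\kappa)+o(1))Q^2}.$$
By (9), the product of these two bounds is $n^{-\Omega(Q^2)}$. ■

**Theorem 3** *Fix $\varepsilon>0$. If $q^3\ge(2/3+\varepsilon)n^2$, then w.h.p. the reduced skew spectrum, and hence also the skew spectrum, determines a uniformly random labeling.*

**Proof.** Take $\kappa=2/3+\varepsilon$. W.h.p. $\chi$ is typical and the conclusion of Theorem 2 holds. Since $\sum_b\Pr(A_b\ne0)\le N$, w.h.p. the event of Lemma 10 occurs for no label that $\chi$ uses.

Let $\chi'$ be typical with the same reduced spectrum. By Lemma 1 it has the same star and walk counts. By Theorem 2 we may renumber its vertices so that $D'=D$. Summing walk counts over bundles gives $\bar D^\top A'_b\bar D=\bar D^\top A_b\bar D$ for every $b$. As $A'_b$ is thin, $A'_b=A_b$ for every label used by $\chi$. These labels cover all edges, so $\chi'=\chi$. Lemma 4 removes the assumption that $\chi'$ is typical. ■

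## 8. Conclusions

For uniformly random labels on the undirected complete graph, the reduced skew spectrum becomes lossless at $q\sim(2n^2/3)^{1/3}$, exactly where the counting bound first allows it. About $\frac23\log_2n$ bits per edge thus make third order invariants complete with high probability, although all but four Fourier components of each channel vanish. The components discarded in the reduction can lower the required number of labels by a factor no smaller than $(6/7)^{1/3}\approx0.95$.

Two questions remain open. We have not located the threshold of the unreduced spectrum within the interval $4/7\le q^3/n^2\le2/3$. Our proof also establishes uniqueness only, and does not give an efficient reconstruction algorithm.
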